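# Sample Complexity of Causal Identification without Invariant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that recover a causal graph from changing noise variances assume that the causal coefficients stay fixed while the variances move. We show that this assumption can be removed. In a linear structural equation model with independently fluctuating noise variances, the graph remains recoverable when the coefficients form an arbitrary sequence, rewritten at every time step. Neither faithfulness nor Gaussian noise is required. For $d$ variables of bounded in-degree, $n$ observations per step, root-mean-square edge strength $\beta$ and variance relaxation time $\tau\le\sqrt d$, the minimax number of time steps has order $(\tau\beta^{-2}+n^{-2}\beta^{-4})\log d$. A polynomial-time algorithm attains this rate once $n$ exceeds a constant that depends only on the in-degree. When coefficients may also react to their own node's variance, we determine exactly which variance laws can hide a causal direction. Apart from constant variances, they are the laws that generate Student's t noise, either frozen in time or redrawn independently.

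## 1. Introduction

One observational distribution rarely determines a causal graph, but a family of distributions often does. A standard source of such families is variance heterogeneity: the noise levels change across environments or over time while the coefficients do not. All covariance matrices then share a diagonalizer, which reveals the graph. Rathod et al. (2026) asked when this information is statistically usable. They studied the length of the time window and the cost of heavy tails, assuming an invariant mechanism throughout the window.

A system whose variances change will often have changing coefficients too. There is then no common diagonalizer. Pooling over time can erase an edge whose sign fluctuates, and a single step has too few observations to estimate its own covariance. Existing results for this situation place a probabilistic model on the coefficients. We ask whether variance heterogeneity suffices with no such model.

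Our contributions are:

- **Identifiability.** Independently fluctuating variances identify the graph for every sequence of coefficient matrices (Theorem 4.3). A correct parent set satisfies eight moment identities, and no choice of coefficients lets an incomplete parent set satisfy all eight.
- **Minimax sample complexity.** We give a polynomial-time algorithm and a matching lower bound for all estimators (Theorems 4.4 and 4.5). With in-degree at most $s$, the algorithm needs only $10s+5$ observations per step. All variances may have the same law, and no eigenvalue gap is needed.
- **The role of time.** If coefficients react to variances, infinitely many independent environments can fail to orient an edge. Two time steps whose variances are neither independent nor equal always succeed at the population level (Theorem 4.8).

## 2. Related Works

**Causal identification with invariant mechanisms.** Identification from variance changes is established in econometrics (Rigobon, 2003; Lewis, 2021) and in causal discovery (Rothenhäusler et al., 2015; Gamella et al., 2022). Montagna (2025) and Montagna & Locatello (2026) treat nonlinear mechanisms. Rathod et al. (2026) study low-rank shifts and Student's t noise. Bi et al. (2026) obtain minimax rates for the associated source separation problem. All of these fix the mixing map.

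**Causal identification with changing mechanisms.** Ghassami et al. (2018) and Guo et al. (2023) orient edges by assuming that the mechanisms of different nodes vary independently. The closest result to ours is that of Huang et al. (2019). They prove identifiability from a single trajectory, without faithfulness, when coefficients are autoregressive and noise variances are constant. We need several observations per step, but allow arbitrary coefficients and obtain optimal rates.

**Independence characterizations.** Geiger & Heckerman (1998, 2002) showed that parameter independence in several orderings leads to Wishart laws. Dhir et al. (2024) connect such two-way independence to causal non-identifiability. The Matsumoto–Yor characterization (Letac & Wesołowski, 2000) is closely related. Our identities are in the spirit of this literature, which also uses changes of measure to remove moment assumptions (Piliszek & Wesołowski, 2018). The top-down search over small parent sets is standard; see Wang & Drton (2020).

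*Table 1. Comparison of settings.*

| Work | Coefficients | Noise variances | Guarantee |
|---|---|---|---|
| Rathod et al. (2026) | Fixed | Changing | Window and covariance-estimation bounds |
| Bi et al. (2026) | Fixed | Changing | Minimax source separation |
| Ghassami et al. (2018) | Vary independently across nodes | Changing | Orientation criteria |
| Huang et al. (2019), Theorem 1 | Autoregressive | Fixed | Identifiability |
| **This paper** | **Arbitrary** | Changing | **Minimax graph recovery** |

## 3. Preliminaries

### 3.1 Causal Graphs

Let $\mathcal G$ be a directed acyclic graph on $[d]$, $d\ge2$, with in-degree at most $s\ge1$. We write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{nd}(j)$ for its non-descendants, excluding $j$. A set is *ancestral* if it contains the parents of all its members.

### 3.2 Time-Varying Structural Equation Model

At each time $t\in[T]$ we observe $n$ vectors

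$$X_t^{(l)}=B_t^\top X_t^{(l)}+\operatorname{diag}(\sigma_t)\,\epsilon_t^{(l)},\qquad l\in[n].$$

Put $A_t=(I-B_t^\top)^{-1}$ and $\Sigma_t=A_t\operatorname{diag}(\sigma_t^2)A_t^\top$. Neither $B_t$ nor $\sigma_t$ is observed.

**Assumption 3.1.** The matrices $B_1,\dots,B_T$ are deterministic and supported on the edges of $\mathcal G$. Every edge $i\to j$ satisfies $\frac1T\sum_t B_{t,ij}^2\ge\beta^2>0$.

Coefficients may jump, change sign or vanish for long periods. By conditioning, they may also be random, with any dependence across edges and times, provided they are independent of the variances and the noise.

### 3.3 Variance Heterogeneity

**Assumption 3.2.** Each $(\sigma_{j,t})_t$ is a fixed function of a stationary Markov chain. The $d$ chains are independent, and each transition operator has norm at most $1-1/\tau$ on mean-zero functions in $L^2$. Moreover, $\operatorname{Var}(\sigma_{j,t}^2)\ge v>0$.

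The chains are unknown. The case $\tau=1$ corresponds to independent environments.

### 3.4 Heavy-Tailed Noise and Conditioning

**Assumption 3.3.** Given all the variances, the observations are independent, $\mathbb E[X_t^{(l)}X_t^{(l)\top}\mid\sigma]=\Sigma_t$, and $\mathbb E[(X_{t,i}^{(l)})^4\mid\sigma]\le Q\,\Sigma_{t,ii}^2$.

Gaussian noise has $Q=3$. Standardized multivariate Student's t noise with $\nu>4$ has $Q=3(\nu-2)/(\nu-4)$.

**Assumption 3.4.** Almost surely, every principal submatrix of $\Sigma_t$ of size at most $2s+1$ has its eigenvalues in $[1/\Lambda,\Lambda]$.

We write $\mathcal M$ for the class of models satisfying these four assumptions. Appendix A discusses their roles.

## 4. Identifiability under Arbitrarily Changing Coefficients

Define the *pooled law* of the covariance matrix by $\bar{\mathbb E}f(\Sigma)=\frac1T\sum_t\mathbb Ef(\Sigma_t)$. By stationarity, it arises by drawing $B$ uniformly from $B_1,\dots,B_T$ and drawing $\sigma_1,\dots,\sigma_d$ independently of $B$ and of each other.

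A *triple* $(j,C,Y)$ consists of a node $j$ and disjoint sets $C,Y\subseteq[d]\setminus\{j\}$ with $|C|\le s$ and $1\le|Y|\le s$. Here $C$ is a candidate parent set and $Y$ is used to challenge it. Writing unions by juxtaposition, and taking the empty determinant to be $1$, set

$$g=\det\Sigma_{C,C},\quad y=\frac{\det\Sigma_{Cj,Cj}}g,\quad h=\frac{\det\Sigma_{CY,CY}}g,\quad D=\frac{\det\Sigma_{CYj,CYj}}g,$$

$$z=yh-D,\qquad w=\sum_{i\in Y}\Big(\frac{\det\Sigma_{Ci,Cj}}g\Big)^2.$$

Consider the partial covariance matrix of $(X_j,X_Y)$ given $X_C$, that is, the Schur complement. Its $(j,j)$ entry is $y$, its $Y$-block has determinant $h$, and its determinant is $D$. Its off-diagonal block has squared norm $w$. In particular $z\ge0$.

Let $m_F=\bar{\mathbb E}[g^5wF]$ and $\mu=m_1$. When $\mu>0$, put

$$\langle F\rangle=m_F/\mu,\qquad R_i=\langle y^{i+1}\rangle/\langle y^i\rangle\quad(i=0,1,2).$$

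The factor $w$ emphasizes the times at which $X_j$ and $X_Y$ interact. The power of $g$ clears denominators. Define eight residuals:

$$
\begin{aligned}
e_0&=R_0-\frac{\bar{\mathbb E}[g^3y^3]}{\bar{\mathbb E}[g^3y^2]}, &
e_1&=\frac{\langle Dy\rangle}{\langle D\rangle}-R_1,\\
e_2&=\frac{\langle D^2y\rangle}{\langle D^2\rangle}-R_2, &
e_3&=\frac{\langle zy\rangle-R_2\langle z\rangle}{\langle h\rangle},\\
e_4&=\frac{\langle Dy^2\rangle}{\langle D\rangle}-R_1R_2, &
e_5&=\frac{\langle D\rangle/R_0+\langle z\rangle/R_1}{\langle h\rangle}-1,\\
e_6&=\frac{\langle D^2\rangle/R_1+\langle Dz\rangle/R_2}{\langle Dh\rangle}-1,
\end{aligned}
$$

$$e_7=\frac1{\langle h^2\rangle}\left[\frac{\langle D^2\rangle}{R_0R_1}+\Big(\frac2{R_1}-\frac1{R_2}\Big)\frac{\langle Dz\rangle}{R_2}+\frac{\langle zh\rangle}{R_2}\right]-1.$$

**Lemma 4.1.** *If $\mathrm{pa}(j)\subseteq C\subseteq\mathrm{nd}(j)$ and $\mu>0$, then $e_0=\dots=e_7=0$.*

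**Lemma 4.2.** *If $C\subseteq\mathrm{nd}(j)$ and $Y=\mathrm{pa}(j)\setminus C$ is nonempty, then*

$$\mu\ge\mu_0:=\Lambda^{-5s-2}\beta^2,\qquad \max_i|e_i|\ge\varepsilon_0:=c_\Lambda v^3,$$

*where $c_\Lambda>0$ depends only on $\Lambda$.*

The proofs are in Appendices B and C. The idea of Lemma 4.2 is as follows. If a parent is missing and the residuals vanish, then $R_0,R_1,R_2$ must be in arithmetic progression, as for a gamma law. Their reciprocals must be in arithmetic progression too, as for an inverse gamma law. Both hold only if $y$ is constant. The resulting gap $\varepsilon_0$ does not depend on $\beta$.

**Theorem 4.3.** *Within $\mathcal M$, the pooled law of $\Sigma$ determines $\mathcal G$.*

*Proof.* Flag a triple if $\mu>0$ and some residual is nonzero. Say that $j$ *accepts* $C$ if no triple $(j,C,Y)$ is flagged. The two lemmas give

$$\text{for }C\subseteq\mathrm{nd}(j),\ |C|\le s:\qquad j\text{ accepts }C\iff \mathrm{pa}(j)\subseteq C.\tag{1}$$

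Let $U\ne[d]$ be ancestral and let $j\notin U$. Then $U\subseteq\mathrm{nd}(j)$. By (1), $j$ accepts a subset of $U$ exactly when $\mathrm{pa}(j)\subseteq U$, and the smallest accepted subset is then $\mathrm{pa}(j)$. Such a node $j$ exists by acyclicity, and $U\cup\{j\}$ is again ancestral. Starting from $U=\emptyset$, we recover every parent set. ∎

### 4.1 Finite-Sample Analysis

With bounded $n$, no individual $\Sigma_t$ can be estimated consistently. The residuals, however, involve only polynomial moments of $\Sigma$, and these have unbiased estimators. The resulting procedure is Algorithm 1 in Appendix E.

**Theorem 4.4.** *There is $K=K(s,\Lambda,Q)$ with the following property. Let $\delta\in(0,1/2]$, $n\ge10s+5$ and*

$$T\ge\frac K{v^6}\left(\frac\tau{\beta^2}+\frac1{n^2\beta^4}\right)\log\frac d\delta .$$

*For every model in $\mathcal M$, Algorithm 1 returns $\mathcal G$ with probability at least $1-\delta$. It uses at most $K(d^{2s+1}+nd^2)T$ arithmetic operations.*

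We use the Bernstein inequality of Jiang, Sun & Fan (2018) for time-dependent functions. Let $(H_t)$ be a stationary Markov chain whose transition operator has norm at most $1-1/\tau$ on mean-zero $L^2$ functions. If $\mathbb E\phi_t(H_t)=0$, $|\phi_t|\le c$ and $\frac1T\sum_t\mathbb E\phi_t(H_t)^2\le V$, then

$$\mathbb P\Big(\Big|\frac1T\sum_t\phi_t(H_t)\Big|>x\Big)\le2\exp\Big(-\frac{Tx^2}{\tau(4V+10cx)}\Big).\tag{2}$$

The joint chain in Assumption 3.2 satisfies this hypothesis, because its transition operator is the tensor product of the individual ones.

*Proof.* Throughout, $K$ depends only on $(s,\Lambda,Q)$ and may change from line to line.

**Step 1: Unbiased estimates.** At each time, form five disjoint groups of observations. Each group consists of $2s+1$ batches of size $n_0=\lfloor n/(10s+5)\rfloor$. Compute the sample second-moment matrix of every batch.

One group estimates any minor of $\Sigma_t$ of size $k\le2s+1$: take the $a$-th row from the $a$-th batch and form the determinant. Given $\sigma$, the rows are independent, so the estimate is unbiased. Each entry has mean at most $\Lambda$ in absolute value and variance at most $Q\Lambda^2/n_0$. The Leibniz formula therefore bounds the conditional variance by

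$$(k!)^2\Lambda^{2k}\big[(1+Q/n_0)^k-1\big]\le K/n.\tag{3}$$

Fix a triple. The residuals use $m_F$ for the sixteen functions

$$\mathcal F=\{1,\,y,\,y^2,\,y^3,\,D,\,D^2,\,Dy,\,Dy^2,\,D^2y,\,h,\,h^2,\,Dh,\,z,\,zy,\,zD,\,zh\}.$$

Since $g^2z=(gy)(gh)-g(gD)$, each $g^3F$ is a signed sum of at most two products of three principal minors. Estimate the three factors from groups 3, 4 and 5, and call the result $\hat P_t$. It is conditionally unbiased, with conditional second moment at most $K$.

The quantity $W=g^2w$ is a sum of squared minors $M_i^2$, $i\in Y$. Estimate each square by the product of the estimates from groups 1 and 2, and call the sum $\hat W_t$. It is conditionally unbiased for $W_t=W(\Sigma_t)\le K$, and (3) gives

$$\mathbb E[\hat W_t^2\mid\sigma]\le s\sum_{i\in Y}(M_i^2+K/n)^2\le K(W_t+n^{-2}).$$

Hence the variables $Z_t=\hat W_t\hat P_t$ are conditionally independent and satisfy

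$$f_t:=\mathbb E[Z_t\mid\sigma]=(g^5wF)(\Sigma_t)\in[0,KW_t],\qquad \mathbb E[Z_t^2\mid\sigma]\le K(W_t+n^{-2}).$$

**Step 2: Relative concentration.** Let $\eta\le1/8$ and $x=\eta(\mu+\mu_0)/3$. Because $W\le Kg^5w$, we have $\frac1T\sum_t\mathbb Ef_t^2\le K\mu$. By (2),

$$\Big|\frac1T\sum_tf_t-m_F\Big|\le x\tag{4}$$

except with probability $2\exp(-T\eta^2\mu_0/(K\tau))$.

When (4) holds for $F=1$, we have $\frac1T\sum_tW_t\le K(\mu+\mu_0)$. For a constant $K_1$ it follows that

$$\frac1T\sum_t\mathbb E[Z_t^2\mid\sigma]\le K_1\rho(\mu+\mu_0)=Mx,\qquad \rho:=1+\frac1{n^2\mu_0},\quad M:=\frac{3K_1\rho}\eta .$$

The level $M$ does not involve the unknown $\mu$. Let $\hat m_F$ be the average of the $Z_t$ clipped to $[-M,M]$. Clipping changes the average conditional mean by at most $Mx/M=x$. By the classical Bernstein inequality, $\hat m_F$ is within $x$ of its conditional mean except with probability

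$$2\exp\Big(-\frac{Tx^2}{2Mx+4Mx/3}\Big)\le2\exp\Big(-\frac{T\eta^2\mu_0}{36K_1\rho}\Big).$$

Outside these exceptional events,

$$|\hat m_F-m_F|\le\eta(\mu+\mu_0).\tag{5}$$

The same argument, with $\hat W_t$, $\mu+\mu_0$ and $\rho$ replaced by $1$, estimates $\bar{\mathbb E}[g^3y^2]$ and $\bar{\mathbb E}[g^3y^3]$ within $\eta$. Its failure probability is at most $K\exp(-T\eta^2/(K\tau))$.

There are at most $d^{2s+1}$ triples. We may assume $\beta\le\Lambda$, since Assumption 3.4 bounds every coefficient by $\Lambda$. A union bound shows that all estimates are simultaneously this accurate, with probability at least $1-\delta$, once

$$T\ge K\eta^{-2}\,\frac{\tau+\rho}{\mu_0}\log\frac d\delta.\tag{6}$$

**Step 3: Recovery.** Flag a triple when $\hat m_1\ge\mu_0/2$ and some plug-in residual satisfies $|\hat e_i|>\varepsilon_0/2$.

If $\hat m_1\ge\mu_0/2$, then (5) gives $\mu\ge\mu_0/3$, so $|\hat m_F/\mu-\langle F\rangle|\le4\eta$ for all $F$. Every $\langle F\rangle$ is at most $K$, and every denominator in the residuals is at least $1/K$. Taking $\eta=v^3/K$ with $K$ large therefore gives $|\hat e_i-e_i|<\varepsilon_0/2$ for all $i$. By Lemma 4.1, no triple with $\mathrm{pa}(j)\subseteq C\subseteq\mathrm{nd}(j)$ is flagged.

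A triple as in Lemma 4.2 has $\mu\ge\mu_0$. Then $\hat m_1\ge\mu_0/2$ by (5), and the triple is flagged.

Thus (1) holds, and the search in Theorem 4.3 returns $\mathcal G$. Substituting $\eta$ and $\mu_0$ in (6) gives the stated bound. The batch matrices cost $O(nd^2T)$ operations, and each triple costs at most $KT$. ∎

For Student's t noise, $Q$ is comparable to the penalty $1+3/(\nu-4)$ of Rathod et al. (2026). Once $n_0\ge Q$, the left side of (3) is at most $K(s,\Lambda)Q/n$. The theorem then holds with $n$ replaced by $n/Q$ and a constant free of $Q$, so the tails affect only the second term.

### 4.2 Information-Theoretic Lower Bound

Both terms are necessary, for every estimator and already for Gaussian noise.

**Theorem 4.5.** *Let $\Lambda\ge5$, $Q\ge3$, $v\le1/4$, $\beta^2\le1/2$ and $\delta\le1/2$. If an estimator recovers $\mathcal G$ with probability at least $1-\delta$ throughout $\mathcal M$, then*

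$$T\ge\max\left\{\frac\tau{3\beta^2}\log\frac d{384\,\tau\delta},\ \ \frac1{6n^2\beta^4}\log\frac d{24\,\delta}\right\}.$$

*Proof.* Use Gaussian noise. Let each $\sigma_{j,t}^2$ be uniform on $\{1,2\}$ and switch value with probability $\pi=1/(2\tau)$ at each step. This satisfies Assumption 3.2.

Form $m=\lfloor d/2\rfloor\ge d/3$ disjoint pairs of nodes. Each pair will carry at most one edge, with squared coefficient at most $1/2$. Its covariance block then has trace at most $5$ and determinant at least $1$, so Assumption 3.4 holds.

**Step 1: Reduction to one pair.** Let $P,P'$ be laws for the data of a pair that correspond to different graphs, and put $\omega=1-\mathrm{TV}(P,P')$. Assign $P$ or $P'$ to the pairs by independent fair coins. The best possible probability of recovering all coins is $(1-\omega/2)^m$. This must be at least $1-\delta$, so

$$\omega\le4\delta/m\le12\delta/d.\tag{7}$$

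**Step 2: A strong edge that is briefly active.** Let $L=\lceil2\beta^2T\rceil\le T$. Give the edge coefficient $1/\sqrt2$ for $t\le L$ and $0$ afterwards. It points $1\to2$ under $P$ and $2\to1$ under $P'$.

Consider the event that the cause has noise variance $2$ and the effect has noise variance $1$ for all $t\le L$, and that both have variance $1$ at time $L+1$. Under either orientation its probability is

$$\tfrac14\pi(1-\pi)^{2L-1}\ge 4^{-L/\tau}/(8\tau),$$

using $1-\pi\ge4^{-\pi}$. On this event, both orientations give

$$\Sigma_t=\begin{pmatrix}2&\sqrt2\\ \sqrt2&2\end{pmatrix}\qquad(t\le L),$$

and the later data also have the same conditional law. Hence $\omega\ge4^{-L/\tau}/(8\tau)$.

By (7), $L\ge\tau\log_4(d/(96\tau\delta))$. Since $2\beta^2T\ge L-\tau$, the first bound follows.

**Step 3: A weak edge with changing sign.** Let $P'$ have no edge. Let $P$ have the edge $1\to2$ with coefficients $\pm\beta$, mixed over independent fair signs. Every sign sequence gives a model in $\mathcal M$.

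Condition on the variances and on the vector $\mathbf x\in\mathbb R^n$ of observations of node 1 at time $t$. Put $a=\beta^2|\mathbf x|^2/\sigma_{2,t}^2$. The two laws of node 2 are $\frac12\sum_\pm\mathcal N(\pm\beta\mathbf x,\sigma_{2,t}^2I)$ and $\mathcal N(0,\sigma_{2,t}^2I)$. They satisfy $1+\chi^2=\cosh a$, so their KL divergence is at most $\log\cosh a\le a^2/2$.

Since $\mathbb Ea^2\le4\beta^4n(n+2)\le12n^2\beta^4$, the chain rule and data processing give $\mathrm{KL}(P\|P')\le6Tn^2\beta^4$. The Bretagnolle–Huber inequality $\omega\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) and (7) give the second bound. ∎

**Corollary 4.6.** *Fix $s,\Lambda,Q,v$, and assume the conditions of Theorem 4.5. Suppose that $n\ge10s+5$, that $\tau\le\sqrt{d/\delta}$, and that $d/\delta$ exceeds an absolute constant. The minimax number of time steps is*

$$T^*\asymp\left(\frac\tau{\beta^2}+\frac1{n^2\beta^4}\right)\log\frac d\delta .$$

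For fixed $\tau$ and small $\beta$, the total sample size $nT^*$ is minimized at $n\asymp1/\beta$, where it has order $\beta^{-3}\log(d/\delta)$.

If each variance is redrawn with probability $r/d$, so that $r$ of them are redrawn per step on average, then $\tau=d/r$. The first term in Theorems 4.4 and 4.5 is then a finite-sample analogue of the window $\lceil d/r\rceil$ of Rathod et al. (2026), with no invariance inside the window.

### 4.3 Coefficients That React to the Variances

So far the coefficients were chosen without seeing the variances. We now let the coefficients entering a node depend on that node's variance. This subsection concerns population identifiability from two time steps and uses none of Assumptions 3.1–3.4.

**Definition 4.7.** A *reactive model* consists of random parameters $(B_t,\sigma_t)_{t=0,1}$, with positive variances and the same law at both times, such that:

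1. the graph $\mathcal G=\{i\to j:\mathbb P(B_{0,ij}\ne0)>0\}$ is acyclic;
2. for each $k$, the pair $(\sigma_{k,0},\sigma_{k,1})$ is independent of $(\sigma_{j,t},B_{t,\cdot j})_{j\ne k,\;t=0,1}$.

The law of $(\sigma_{k,0},\sigma_{k,1})$ is *exceptional* if $\sigma_{k,0}$ is constant, or if $\sigma_{k,0}^{-2}$ is gamma distributed and $\sigma_{k,1}$ is either independent of $\sigma_{k,0}$ or equal to it.

**Theorem 4.8.** *Suppose that no node with a child has an exceptional law. Then every reactive model with the same law of $(\Sigma_0,\Sigma_1)$ has the same graph.*

*Conversely, each exceptional law occurs at the cause in a two-node reactive model whose edge can be reversed without changing the law of $(\Sigma_0,\Sigma_1)$.*

The proof is in Appendix D. It assumes neither densities nor moments.

A centered Gaussian with gamma-distributed precision is a Student's t variable. For this noise, independent environments can leave an edge unoriented however many are observed. That obstruction is the classical Wishart example. The new conclusion is that any temporal dependence short of equality removes it.

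## 5. Conclusion

Independent fluctuations of the noise variances reveal a linear causal graph even when its coefficients are arbitrary at every time. The graph can be recovered in polynomial time for bounded in-degree, and the number of steps required is logarithmic in the dimension. When coefficients react to variances, temporal dependence identifies directions that independent environments cannot.

## 6. Limitations and Future Work

The upper bound needs $10s+5$ observations per step, and we do not determine the smallest possible number. Its constant grows at least exponentially in $s$, and we do not claim that the factor $v^{-6}$ is optimal. The algorithm takes the bounds $s,\Lambda,Q,v,\beta$ as inputs.

The finite-sample theory excludes hidden confounders, persistent common volatility and unbounded variances. Theorem 4.8 is a population statement only. We report no experiments.

## 7. Impact Statement

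This work is theoretical. It shows that one assumption behind variance-based causal discovery can be dropped, at the price of requiring independent variance fluctuations. That requirement should be examined before a recovered graph informs decisions.

## A. Justification for the Assumptions

**Variance heterogeneity.** With $v=0$, the class contains a fixed bivariate Gaussian model, whose edge can be reversed.

**Independence from the coefficients.** Theorem 4.8 shows that nonconstant variances no longer suffice once coefficients may depend on them.

**Edge strength.** Assumption 3.1 concerns direct coefficients only. Effects along different paths may cancel exactly, so faithfulness is not implied.

## B. Proof of Lemma 4.1

Write $\Sigma=\sigma_j^2A_{\cdot j}A_{\cdot j}^\top+\Sigma^\circ$, where $\Sigma^\circ$ does not involve $\sigma_j$. Since $C\subseteq\mathrm{nd}(j)$, we have $A_{Cj}=0$. Since $\mathrm{pa}(j)\subseteq C$, the residual of $X_j$ after linear regression on $X_C$ is its own noise term. The partial covariance of $(X_j,X_Y)$ is therefore

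$$\begin{pmatrix}y&ya^\top\\ ya&H+y\,aa^\top\end{pmatrix},\qquad y=\sigma_j^2,\quad a=A_{Yj}.$$

Here $H$ is positive definite, and $(g,a,H)$ is a function of $B$ and the other variances. Under the pooled law it is independent of $y$. With $p=\det H$ and $q=p\,a^\top H^{-1}a$,

$$D=py,\qquad z=qy^2,\qquad h=p+qy,\qquad w=|a|^2y^2.$$

The weight $g^5w$ is $y^2$ times a function of $(g,a)$. Hence $y$ remains independent of $(p,q)$ under $\langle\cdot\rangle$. Also $R_0=\bar{\mathbb E}y^3/\bar{\mathbb E}y^2$, which gives $e_0=0$ because $g$ is independent of $y$.

Put $M_i=\langle y^i\rangle$, so that $M_{i+1}=R_iM_i$. Independence gives $e_1=e_2=e_3=e_4=0$ directly. Next,

$$\frac{\langle D\rangle}{R_0}+\frac{\langle z\rangle}{R_1}=\langle p\rangle+M_1\langle q\rangle=\langle h\rangle,\qquad \frac{\langle D^2\rangle}{R_1}+\frac{\langle Dz\rangle}{R_2}=M_1\langle p^2\rangle+M_2\langle pq\rangle=\langle Dh\rangle,$$

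so $e_5=e_6=0$. Finally, the bracket in $e_7$ equals

$$\langle p^2\rangle+\Big(2M_1-\frac{M_2}{R_2}\Big)\langle pq\rangle+\frac{M_2}{R_2}\langle pq\rangle+M_2\langle q^2\rangle=\langle h^2\rangle.\qquad∎$$

## C. Proof of Lemma 4.2

**1. Structure.** Let $u=\sigma_j^2$ and $b=B_{Yj}$. Let $S$ be the partial covariance of $X_Y$ given $X_C$, and put $\zeta=b^\top Sb$. Since $\mathrm{pa}(j)\subseteq C\cup Y\subseteq\mathrm{nd}(j)$,

$$y=u+\zeta,\qquad h=\det S,\qquad D=uh,\qquad z=\zeta h,\qquad w=|Sb|^2.$$

By Assumption 3.4, the numbers $u$ and $y$ and the eigenvalues of $S$ lie in $[1/\Lambda,\Lambda]$. Also $g\ge\Lambda^{-s}$. Therefore $\mu\ge\Lambda^{-5s-2}\,\bar{\mathbb E}|b|^2\ge\mu_0$.

The vector $(g,h,\zeta,w)$ does not involve $\sigma_j$. So under $\langle\cdot\rangle$, the variable $u$ keeps its original law and is independent of $(h,\zeta)$.

**2. Exact form of the residuals.** Define

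$$r_i=\frac{\mathbb Eu^{i+1}}{\mathbb Eu^i},\qquad \zeta_k=\frac{\langle h^k\zeta\rangle}{\langle h^k\rangle},\qquad \xi=\frac{\langle h\zeta^2\rangle}{\langle h\rangle}.$$

All $r_i$ and $R_i$ lie in $[1/\Lambda,\Lambda]$, and $\zeta_k\in[0,\Lambda]$. Substitution gives

$$
\begin{aligned}
e_1&=r_1+\zeta_1-R_1, & e_2&=r_2+\zeta_2-R_2,\\
e_3&=(r_0-R_2)\zeta_1+\xi, & e_4&=r_1r_2+2r_1\zeta_1+\xi-R_1R_2,\\
e_5&=\frac{r_0}{R_0}+\frac{\zeta_1}{R_1}-1, & e_6&=\frac{r_1}{R_1}+\frac{\zeta_2}{R_2}-1,
\end{aligned}
$$

$$e_7=\frac{r_0r_1}{R_0R_1}+\Big(\frac{2r_0}{R_1}-\frac{r_0}{R_2}+1\Big)\frac{\zeta_2}{R_2}-1.$$

**3. Elimination.** Let $\varepsilon=\max_i|e_i|$. Write $\approx$ for equality up to $K_\Lambda\varepsilon$, where $K_\Lambda$ depends only on $\Lambda$. Put $\kappa=r_0/R_0\in[\Lambda^{-2},1]$.

Using $e_5,e_1,e_6,e_2$ in that order, we obtain

$$\zeta_1\approx(1-\kappa)R_1,\qquad r_1\approx\kappa R_1,\qquad \zeta_2\approx(1-\kappa)R_2,\qquad r_2\approx\kappa R_2.$$

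The unknown $\xi$ cancels in $e_3-e_4$. Inserting these four relations gives

$$e_3-e_4\approx\kappa(1-\kappa)R_1\,(R_0-2R_1+R_2),$$

$$-e_7\approx\kappa(1-\kappa)R_0\Big(\frac1{R_0}-\frac2{R_1}+\frac1{R_2}\Big).$$

Multiply the first relation by $R_1^{-2}$ and the second by $R_1/R_0$, and add. With $\varphi(x)=x+1/x-2=(x-1)^2/x\ge0$, the result is

$$\kappa(1-\kappa)\big[\varphi(R_1/R_0)+\varphi(R_2/R_1)\big]\approx0.$$

We have $R_1/R_0\approx r_1/r_0$, and $\varphi$ is Lipschitz on $[\Lambda^{-2},\Lambda^2]$. Moreover,

$$r_1/r_0=1+\operatorname{Var}(u)/r_0^2\in[1+v/\Lambda^2,\ \Lambda^2],$$

so $\varphi(r_1/r_0)\ge v^2/\Lambda^6$. It follows that

$$(1-\kappa)\,v^2\le K_\Lambda\varepsilon.\tag{8}$$

**4. A lower bound on $1-\kappa$.** Let $\mathbb E_0$ denote the pooled law reweighted by $g^3$. Under it, $u$ again keeps its law and is independent of $\zeta\ge0$. By Cauchy–Schwarz,

$$R_0-e_0=\frac{\mathbb E_0y^3}{\mathbb E_0y^2}\ge\frac{\mathbb E_0y^2}{\mathbb E_0y}=\mathbb E_0y+\frac{\operatorname{Var}_0(y)}{\mathbb E_0y}\ge r_0+\frac v\Lambda .$$

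If $\varepsilon\ge v/(2\Lambda)$, the claim follows because $v\le\Lambda^2$. Otherwise $1-\kappa=(R_0-r_0)/R_0\ge v/(2\Lambda^2)$, and (8) gives $\varepsilon\ge c_\Lambda v^3$. ∎

## D. Proof of Theorem 4.8

**1. Reduction to two variables.** Suppose that a second reactive model, with graph $\mathcal G'\ne\mathcal G$, gives the same law of $(\Sigma_0,\Sigma_1)$. The parameters of either model are obtained from $\Sigma_t$ by regressing each node on its parents. We may therefore realize both models on one probability space with the same $\Sigma_t$.

Let $U$ be a maximal set that is ancestral in both graphs and whose nodes have almost surely equal parameters in both models. Then $U\ne[d]$. Choose $j\notin U$ whose $\mathcal G'$-parents lie in $U$. It has a $\mathcal G$-parent outside $U$. Otherwise, its parameters in both models would be given by regression on $X_U$, contradicting maximality.

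Order the nodes topologically for $\mathcal G$, with $U$ first. The last parent $i$ of $j$ satisfies $A_{t,ji}=B_{t,ij}$, which is not almost surely zero. Let $k$ be the first node outside $U$ for which $A_{0,jk}$ is not almost surely zero. Then $k$ precedes $j$ and has a child. Let $C$ be the set of nodes preceding $k$.

At each time, write the partial covariance of $(X_k,X_j)$ given $X_C$ in two ways:

$$\begin{pmatrix}x&bx\\ bx&b^2x+\rho\end{pmatrix}=\begin{pmatrix}b'^2y+\rho'&b'y\\ b'y&y\end{pmatrix}.$$

Here $x=\sigma_k^2$, while $b=A_{jk}$ and $\rho=\sum_{l>k}A_{jl}^2\sigma_l^2$ involve only the parameters of later nodes.

By the choice of $k$, the variable $y$ equals the partial variance of $X_j$ given $X_U$, which is $\sigma_j'^2$. The set $U\cup\{j\}$ is ancestral in $\mathcal G'$. Regression of $X_k$ on its superset $C\cup\{j\}$ therefore involves only the second model's parameters at nodes outside $U\cup\{j\}$. Thus

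$$(x_t)_{t=0,1}\perp(b_t,\rho_t)_{t=0,1},\qquad (y_t)_{t=0,1}\perp(b_t',\rho_t')_{t=0,1}.\tag{9}$$

We show that (9) makes the law at $k$ exceptional.

**2. A change of measure.** Let $D=x\rho=y\rho'$ and $z=b^2x^2=b'^2y^2$. The diagonal entries of the inverse matrix are

$$p=\frac1x+\frac{b^2}\rho=\frac1{\rho'},\qquad q=\frac1\rho=\frac1y+\frac{b'^2}{\rho'}.$$

For $m\in\{0,1\}$ and $a_0,a_1>0$, reweight the law by

$$D_0^{-2}D_1^{-m}\exp(-a_0p_0-a_1p_1-q_0-q_1).$$

We have $1/D\le pq$, $x=qD$, $y=pD$ and $z\le xy$. Hence the weight is bounded, and so is its product with each of $x_0,y_0,x_0^2,y_0^2,D_0,z_0$.

The weight factorizes across both splittings in (9), so both independence relations persist. Write $\tilde{\mathbb E}$ for the new expectation. Expanding $y_0=b_0^2x_0+\rho_0$, and then the reverse expression, gives

$$\frac{(\tilde{\mathbb E}x_0)^2}{\tilde{\mathbb E}x_0^2}=\frac{\tilde{\mathbb E}x_0\,\tilde{\mathbb E}y_0-\tilde{\mathbb E}D_0}{\tilde{\mathbb E}z_0}=\frac{(\tilde{\mathbb E}y_0)^2}{\tilde{\mathbb E}y_0^2}.\tag{10}$$

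The denominator $\tilde{\mathbb E}z_0$ is positive because $b_0$ is not almost surely zero. Since $p=1/\rho'$, the new law of $(y_0,y_1)$ does not depend on $(a_0,a_1)$. The left side of (10) therefore does not depend on $(a_0,a_1)$ either.

**3. Laplace transforms.** Put $u_t=1/x_t$ and, under the original law,

$$F_m(a_0,a_1)=\mathbb E\big[u_1^me^{-a_0u_0-a_1u_1}\big].$$

The left side of (10) equals $(\partial_0F_m)^2/(F_m\,\partial_0^2F_m)$, where $\partial_t$ differentiates in $a_t$. If $u_0$ is constant, the law is exceptional. Otherwise this ratio is a constant in $(0,1)$, which we write as $\alpha_m/(\alpha_m+1)$. Then $\partial_0^2(F_m^{-1/\alpha_m})=0$, so

$$F_m(a_0,a_1)=F_m(0,a_1)\,\big(1+\lambda_m(a_1)a_0\big)^{-\alpha_m}\tag{11}$$

for smooth positive functions $\lambda_m$.

Write $\alpha=\alpha_0$, $\lambda=\lambda_0$ and $L(a_1)=F_0(0,a_1)$. Letting $a_1\to0$ shows that $u_0$ is gamma distributed, with shape $\alpha$ and scale $\lambda_*=\lambda(0+)\in(0,\infty)$. The two times have the same marginal law, so $L(a_1)=(1+\lambda_*a_1)^{-\alpha}$.

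**4. Dependence across time.** Differentiating (11) for $m=0$ gives

$$F_1=-\partial_1F_0=-L'\,(1+\lambda a_0)^{-\alpha-1}(1+\gamma a_0),\qquad \gamma=\lambda-\alpha L\lambda'/L'.$$

Compare this with (11) for $m=1$ by taking logarithmic derivatives in $a_0$:

$$\frac{(\alpha+1)\lambda}{1+\lambda a_0}-\frac\gamma{1+\gamma a_0}=\frac{\alpha_1\lambda_1}{1+\lambda_1a_0}.$$

As a rational function of $a_0$, the right side has one pole. Hence either $\gamma=\lambda$ and $\alpha_1=\alpha$, or $\gamma=0$ and $\alpha_1=\alpha+1$. Since $\alpha_1$ is a constant, the same case holds for every $a_1$.

- In the first case $\lambda'=0$. Then $F_0$ factorizes, so $u_0$ and $u_1$ are independent.
- In the second case $\lambda=\lambda_*L^{1/\alpha}$. Then $F_0=(1+\lambda_*(a_0+a_1))^{-\alpha}$, so $u_0=u_1$ almost surely.

In both cases the law at $k$ is exceptional. This proves the first assertion.

**5. Converse.** For a constant variance, take a deterministic non-diagonal $2\times2$ covariance matrix with that value in both diagonal positions.

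For a gamma precision with shape $\alpha$ and scale $\lambda_*$, let $\Theta=\Sigma_0^{-1}$ be Wishart with $2\alpha+1$ degrees of freedom and scale matrix $(\lambda_*/2)I_2$. By the Bartlett decomposition,

$$1/\Sigma_{0,11}=\Theta_{11}-\Theta_{12}^2/\Theta_{22}$$

has the required gamma law and is independent of $(\Theta_{12},\Theta_{22})$. The latter pair determines the regression of $X_2$ on $X_1$.

Let $\Sigma_1$ be an independent copy of $\Sigma_0$, or equal to it, as required. This gives a reactive model with edge $1\to2$. Its law is unchanged when the two coordinates are exchanged, so it is also a reactive model with edge $2\to1$. ∎

## E. Algorithmic Implementation

**Algorithm 1: Graph recovery without invariant coefficients**

*Input:* the observations and the bounds $s,\Lambda,Q,v,\beta$.

*Phase 1: Moment estimation.*

1. At each time, form $10s+5$ batches and compute their second-moment matrices.
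2. For each triple, compute the clipped estimates of $m_F$ for $F\in\mathcal F$, and of $\bar{\mathbb E}[g^3y^2]$ and $\bar{\mathbb E}[g^3y^3]$, as in the proof of Theorem 4.4.

*Phase 2: Testing.*

3. Flag a triple if $\hat m_1\ge\mu_0/2$ and $\max_i|\hat e_i|>\varepsilon_0/2$.
4. Let $j$ accept $C$ if no triple $(j,C,Y)$ is flagged.

*Phase 3: Recovery.*

5. Set $U=\emptyset$.
6. While $U\ne[d]$, choose a node $j\notin U$ that accepts a subset of $U$. Set $\widehat{\mathrm{pa}}(j)$ to a smallest such subset, and add $j$ to $U$. Report failure if no such node exists.

*Output:* the graph with parent sets $\widehat{\mathrm{pa}}(j)$.
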